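\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{A Normal Equation Approach to the Suboptimality Bound\\
for Counterfactually Fair Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent can be made counterfactually fair by training it
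on each individual's counterfactual states and rewards. Zhang et al.\ (2026)
estimate these quantities by quantile matching and bound the suboptimality gap
of the policy that fitted Q iteration learns from the estimates. This paper
gives a short, self-contained proof of their bound. We test the least-squares
normal equations against the regression error, so that one scalar inequality
covers the sampling error, the preprocessing error and the conditioning of the
design. The proof needs no matrix concentration and no matrix perturbation, and
its only concentration tool is Hoeffding's lemma. It gives explicit constants,
improves the dependence on the feature dimension, and removes the requirement
that the preprocessing error be small.
\end{abstract}

\section{Introduction}

When reinforcement learning (RL) allocates a scarce resource, such as a
counselor's time, its decisions can depend on a sensitive attribute even if the
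attribute is withheld, because the attribute leaves traces in the state.
Counterfactual fairness (CF) \cite{kusner} rules out this dependence. Wang et
al.\ \cite{wang} enforce CF in RL by replacing the state with the vector of all
its counterfactual versions, which they estimate under additive noise. Zhang et
al.\ \cite{zhang} extend the approach to monotone noise with an algorithm called
CFSMDM. Their main guarantee \cite[Theorem~3]{zhang} bounds the suboptimality
gap of the policy learned by fitted Q iteration (FQI) on the preprocessed data.

The central step of that theorem, the error bound for FQI, is imported from
\cite[Appendix~F]{wang}. The argument there compares the regression on estimated
states with an oracle regression on the true ones. It restricts to an event on
which the oracle Gram matrix is well conditioned. It then bounds, one at a time,
the difference of the two Gram matrices, the inverse of the perturbed matrix,
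the difference of the response vectors and the size of a response vector. The
sampling error of the oracle regression must be controlled as well. We show that
a single inequality can replace all of these steps.

\paragraph{Related work.}
The closest analyses are those of \cite{zhang,wang} and of Hu, Kallus and Uehara
\cite{hu}. The last treats linear FQI on exact data using matrix concentration
and empirical process theory. Recovering counterfactuals from monotone noise or
preserved quantiles is an established idea \cite{plecko,lu}.

Our tools are also classical. Evaluating a population equation at the root of
its empirical version is the usual argument for Z-estimators
\cite[Chapter~5]{vdv}. In RL, \'Avila Pires and Szepesv\'ari \cite{pires} bound
the population residual of a noisy linear system deterministically in terms of
the errors in its coefficients. Our Lemma~\ref{lem:sup} is a standard
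consequence of chaining \cite{dudley}, which we write as a one-step recursion.
We pass from Q functions to policy values as in \cite{singh,kakade}.

\paragraph{Contributions.}
First, we reprove \cite[Theorem~3]{zhang} in full without invoking any result of
\cite{zhang,wang,hu}. The simplification lies in
Lemmas~\ref{lem:sup}--\ref{lem:action}. The preprocessing bound and the final
telescoping sum are those of \cite{zhang} in substance, and we include their
proofs. Second, the argument gives a sharper bound, valid for any size of
preprocessing error and without sample splitting. Third, the unfairness bound
\cite[Theorem~4]{zhang} follows in a few lines when optimal actions are unique.
We show that it can fail when they are not.

\section{Preliminaries}

\subsection{Data Generating Process and Notation}

The sensitive attribute $Z$ takes $K$ values with probabilities $p_z$. Actions
lie in a finite set $\cA$, and states lie in a subset $\cS$ of a Euclidean
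space. Every state coordinate and every reward is produced by a mechanism
$Y=\psi(c,U)$ with scalar noise $U$ and parents $c$. The parents are $Z$ for
$S_0^{(i)}$, $(Z,S_{t-1},A_{t-1})$ for $S_t^{(i)}$ with $t\ge1$, and
$(Z,S_t,A_t)$ for $R_t$. The noise that generates a new state vector or reward
is independent of everything generated earlier. The transition and reward
mechanisms and their noise laws do not change with $t$. Throughout, $\|\cdot\|$
is the maximum norm of a vector or the supremum norm of a function.

\subsection{The Augmented Decision Process}

Let $S_t^z$ and $R_t^z$ be obtained by running the mechanisms with $Z=z$, keeping
the noise and the actions fixed. The augmented state and reward are
\[
X_t=(S_t^z)_z\in\cX=\cS^K,\qquad \tilde R_t=\sum_z p_zR_t^z .
\]
They do not involve the observed attribute, so decisions based on them satisfy
CF. They form a Markov decision process, since $(\tilde R_t,X_{t+1})$ is a fixed
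function of $(X_t,A_t)$ and fresh noise. For a discount factor $\gamma\in(0,1)$,
put
\[
\bar f(x)=\max_a f(x,a),\qquad
\cT f(x,a)=\E[\tilde R_t+\gamma\bar f(X_{t+1})\mid X_t=x,A_t=a].
\]
Suppose rewards are bounded in absolute value by $\Rm$. Then $\cT$ is a
$\gamma$-contraction for $\|\cdot\|$, its fixed point $Q^*$ satisfies
\[
\|Q^*\|\le V:=\Rm/(1-\gamma),
\]
and the optimal value is $\E\bar Q^*(X_0)$ \cite[Chapter~6]{puterman}. The
suboptimality gap of a possibly history-dependent policy $\pi$ is
$SG(\pi)=\E\bar Q^*(X_0)-\E_\pi\sum_{t\ge0}\gamma^t\tilde R_t$.

\section{The CFSMDM Algorithm}

We recall the algorithm of \cite{zhang} and the assumption behind it.

\begin{assumption}[Monotonicity]\label{as:mono}
For each mechanism and each $c$, the map $\psi(c,\cdot)$ is strictly increasing
on the support of its noise.
\end{assumption}

\paragraph{Preprocessing.}
Let $q(\tau,c)$ be the $\tau$-quantile of $\psi(c,U)$. Its generalized inverse
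$q^{-1}(y,c)=\sup\{\tau:q(\tau,c)\le y\}$, with $\sup\emptyset=0$, is the
conditional distribution function. We write $q_0^{(i)}$, $q^{(i)}$ and $q^R$ for
the initial, transition and reward mechanisms. A first sample provides estimates
$\hat q$ and $\hat p_z$, denoted collectively by $\Xi$.

An observed value $y$ with observed parents $c$ is kept as it is for the observed
attribute. For every other $z$, its counterfactual is estimated by
\[
\hat y^z=\hat q\big(\hat q^{-1}(y,c),\hat c^z\big),
\]
where $\hat c^z$ is $c$ with the attribute set to $z$ and the state replaced by
its previously estimated counterfactual. This produces $\hat X_t=(\hat S_t^z)_z$
and $\hat R_t=\sum_z\hat p_z\hat R_t^z$. As in the analysis of \cite{zhang},
estimated states lie in $\cS$.

Set $\operatorname{err}(q)=\|\hat q-q\|+H\|\hat q^{-1}-q^{-1}\|$. With $H$ and
$L$ as in Assumption~\ref{as:lip} below, the error levels of \cite{zhang} are
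\begin{align*}
M_0&=\max_i\operatorname{err}(q_0^{(i)}),&
D_t&=K\big(\operatorname{err}(q^R)+LM_t\big)+\Rm\sum_z|\hat p_z-p_z|,\\
M_t&=\max_i\operatorname{err}(q^{(i)})+LM_{t-1},&
\delta_t&=\max_{j\le t}M_j+\max_{j\le t}D_j .
\end{align*}
These are functions of $\Xi$. We suppress their sample size index.

\paragraph{Policy learning.}
A second sample consists of $n$ transitions from trajectories of length $T$.
Their oracle tuples $o_j=(x_j,a_j,r_j,x_j')$ are i.i.d.\ transitions of the
augmented process, with law $P$. The learner sees only the preprocessed tuples
$\hat o_j=(\hat x_j,a_j,\hat r_j,\hat x_j')$. Given features
$\phi:\cX\times\cA\to\mathbb{R}^d$, let
\[
\cL=\{w^\top\phi:w\in\mathbb{R}^d\},\qquad
\cF=\{w^\top\phi:\|w\|_1\le\cB\}.
\]
FQI starts at $\hat f_0=0$. From the current iterate $f$, it finds a
least-squares fit $h\in\cL$ of $\hat r_j+\gamma\bar f(\hat x_j')$ on
$(\hat x_j,a_j)$. The next iterate is obtained by Euclidean projection of the
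coefficients of $h$ onto $\{\|w\|_1\le\cB\}$.

After $B$ iterations, $\hat\pi$ is a deterministic greedy policy for $\hat f_B$.
We write $\tilde\pi^z$ for the history-dependent policy $A_t=\hat\pi(\hat X_t)$,
where $\hat X_t$ is computed from the trajectory observed under attribute $z$.

\section{Theoretical Analysis}

The next three assumptions are Assumptions A1--A3 of \cite{zhang}.

\begin{assumption}[Boundedness]\label{as:bdd}
$\cX$ has finite diameter $M_{\cX}$, and rewards lie in $[-\Rm,\Rm]$.
\end{assumption}

\begin{assumption}[Completeness and coverage]\label{as:fqi}
We have $\|\phi(x,a)\|_2\le1$ everywhere, $\cT\cF\subset\cF$, and
$\E_P[\phi(x,a)\phi(x,a)^\top]\succeq\lambda_0I$ for some $\lambda_0>0$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Each true quantile function is $H$-Lipschitz in $\tau$. These functions and the
coordinates of $\phi$ are $L$-Lipschitz in the state.
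\end{assumption}

For a confidence parameter $u>0$, define
\begin{equation}\label{eq:def}
\varepsilon=44\sqrt{\frac{d+u}{n}}
+\Big(2L\sqrt{\frac d{\lambda_0}}+\frac1{\Rm}\Big)\delta_T,\qquad
\beta=\frac{5\varepsilon}{(1-\gamma)\lambda_0},\qquad
\zeta=(\beta+\gamma^B)V .
\end{equation}

\begin{theorem}[Suboptimality gap bound]\label{thm:gap}
Let Assumptions~\ref{as:mono}--\ref{as:lip} hold.

\emph{(a)} With probability at least $1-e^{-u}$, for all $z$,
\[
SG(\tilde\pi^z)\le\frac{2\zeta}{1-\gamma}
+2\cB L\sum_{t\ge0}\gamma^t\min\{M_t,M_{\cX}\}.
\]

\emph{(b)} Suppose the two samples are independent and $\kappa\log n\ge1$. Let
$\cG=\{\delta_T<\lambda_0/(4dL)\}$. With probability at least
$(1-n^{-\kappa})\PP(\cG)$, the event $\cG$ holds and, for all $z$ and
$\omega\in\mathbb{N}$,
\begin{equation}\label{eq:source}
SG(\tilde\pi^z)\le2\cB L\frac{1-\gamma^\omega}{1-\gamma}\max_{t\le\omega-1}M_t
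+2\cB L\frac{\gamma^\omega}{1-\gamma}M_{\cX}+\frac{2\xi_n}{1-\gamma}.
\end{equation}
Here $\xi_n=0$ off $\cG$, and on $\cG$
\[
\xi_n=\frac{C_1dL\Rm\delta_T}{\lambda_0(\lambda_0-4dL\delta_T)(1-\gamma)^2}
+\frac{C_2d\Rm\kappa\log n}{(1-\gamma)^2\lambda_0\sqrt n}
+\frac{\gamma^B\Rm}{1-\gamma},
\]
with $C_1=10+5/(L\Rm)$ and $C_2=312$.
\end{theorem}

Part (b) is \cite[Theorem~3]{zhang}, with the factor
$1-n^{-\kappa}-d\exp(-n\lambda_0/8)$ improved to $1-n^{-\kappa}$. The unfairness
bound needs one more condition.

\begin{assumption}[Margin]\label{as:margin}
There are $C_m,\alpha>0$ such that the following holds under each $\tilde\pi^z$
and at each $t$. The function $Q^*(X_t,\cdot)$ almost surely has a unique
maximizer, and its lead $m(X_t)$ over the next best action satisfies
$\PP(m(X_t)\le y\mid\Xi)\le C_my^\alpha$ for all $y>0$.
\end{assumption}

\begin{theorem}[Counterfactual unfairness bound]\label{thm:fair}
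In the setting of Theorem~\ref{thm:gap}(b), let Assumption~\ref{as:margin} hold.
Let $\tilde\pi_t^{z'}$ and $\tilde\pi_t^{z''}$ be the action probability vectors
at time $t$ on a common augmented history generated by $\tilde\pi^{z'}$. Then
\[
\E\|\tilde\pi_t^{z'}-\tilde\pi_t^{z''}\|_2\le
\sqrt2\,4^\alpha C_m\,\E\big[\xi_n^\alpha+(\cB L\delta_t)^\alpha\big]
+\sqrt2\,\big[\PP(\cG^c)+n^{-\kappa}\big].
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\begin{remark}\label{rem:conv}
We have made three points explicit. Appendix~\ref{app:examples} shows that each
is needed.
\begin{enumerate}
\item The start $\hat f_0=0$ is the one assumed in the argument of \cite{wang}
that \cite{zhang} invokes. For any other $\hat f_0\in\cF$, our proof of part (a)
applies with $V$ replaced by $\max\{V,\|\hat f_0-Q^*\|\}$.
\item The constants are unspecified in \cite{zhang}. Our $C_2$ is absolute, but
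$C_1$ cannot be.
\item The margin in \cite{zhang} is measured to the best nonoptimal action,
which on a literal reading allows ties among optimal actions.
Theorem~\ref{thm:fair} needs such ties to be excluded. It does not need the
second margin condition of \cite{zhang}, imposed at the estimated states.
\end{enumerate}
\end{remark}

\section{Conclusion}

A least-squares fit solves its empirical normal equations exactly. Hence it
nearly solves the population equations, whether the discrepancy comes from
sampling or from preprocessing. Population coverage then bounds its error
directly, and the guarantees for CFSMDM follow.

\paragraph{Limitations.}
Like \cite{zhang}, we assume i.i.d.\ oracle tuples and a complete linear class,
and we express the bounds through uniform errors of the quantile estimates. We
do not claim optimal dependence on $\lambda_0$ or $1-\gamma$.

\paragraph{Directions for future research.}
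Independence of the tuples enters only through Lemma~\ref{lem:sup}. A version of
that lemma for mixing sequences would extend the analysis to dependent
transitions.

\appendix

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Notation}

Let $P_n$ and $\hat P_n$ be the empirical measures of the oracle and preprocessed
tuples. We write $P\ell$ for the integral of a function $\ell$ of
$o=(x,a,r,x')$. For $g=w^\top\phi$, put $|g|_2=\|w\|_2$ and $|g|_1=\|w\|_1$.
Assumptions~\ref{as:fqi} and~\ref{as:lip} give
\begin{equation}\label{eq:norms}
\lambda_0|g|_2^2\le Pg^2\le\|g\|^2\le|g|_2^2,\qquad
|g(x,a)-g(y,a)|\le L|g|_1\|x-y\|.
\end{equation}
In particular, $g$ determines $w$, we have $\lambda_0\le1$, and
$|g|_1\le\sqrt{d/\lambda_0}\,\|g\|$. Finally, the loss from taking action $a$ at
$x$ is
\[
\Delta(x,a)=\bar Q^*(x)-Q^*(x,a)\in[0,2V].
\]

\subsection{Uniform Bound of the Preprocessing Error}

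\begin{lemma}\label{lem:pre}
Almost surely, $\|\hat X_t-X_t\|\le M_t$ and $|\hat R_t-\tilde R_t|\le D_t$ for
every $t$, every observed attribute and every action sequence.
\end{lemma}

\begin{proof}
There are countably many attributes and finite action sequences, so we may fix
them. Consider one mechanism, with counterfactual parents $c^z$ and values
$y^z=\psi(c^z,U)$. Let $F_U$ be the distribution function of $U$. By
monotonicity, $q^{-1}(y^z,c^z)=F_U(U)$ for every $z$, so all these ranks equal
the observed rank $\tau=q^{-1}(y,c)$.

A real random variable almost surely equals its quantile function evaluated at
its own rank. Applying this conditionally on $c^z$, which is independent of $U$,
gives $y^z=q(\tau,c^z)$. With $\hat\tau=\hat q^{-1}(y,c)$,
Assumption~\ref{as:lip} yields
\[
|\hat y^z-y^z|=|\hat q(\hat\tau,\hat c^z)-q(\tau,c^z)|
\le\operatorname{err}(q)+L\|\hat c^z-c^z\|.
\]
The last norm denotes the error in the parent state, and is zero for an initial
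state. Induction on $t$ proves the state bound. The reward bound then follows
from
$\hat R_t-\tilde R_t=\sum_z\hat p_z(\hat R_t^z-R_t^z)+\sum_z(\hat p_z-p_z)R_t^z$.
\end{proof}

\subsection{Uniform Bound of the Error in the Normal Equations}

We use Hoeffding's lemma \cite{hoeffding}: if $|Y|\le\rho$, then
$\E e^{s(Y-\E Y)}\le e^{s^2\rho^2/2}$ for all real $s$.

\begin{lemma}\label{lem:sup}
Let $\Theta$ be the unit ball of a $k$-dimensional space with norm $|\cdot|$.
Suppose $\ell_0=0$ and $\|\ell_\theta-\ell_{\theta'}\|\le|\theta-\theta'|$ on
$\Theta$. Then $G_\theta=(P-P_n)\ell_\theta$ satisfies, for every $y>0$,
\[
\PP\Big(\sup_{\theta\in\Theta}G_\theta>y\Big)\le25^ke^{-ny^2/8}.
\]
\end{lemma}

\begin{proof}
Fix $s>0$. For $\theta\in\Theta$ and $\rho>0$, let
\[
J(\theta,\rho)=\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le\rho}
\frac{G_{\theta'}-G_\theta}{\rho}\in[0,2],\qquad
\Lambda=\sup_{\theta,\rho}\E e^{sJ(\theta,\rho)}<\infty.
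\]
Among the points of $\Theta$ within $\rho$ of $\theta$, take a maximal set
$\mathcal{N}$ with pairwise distances above $\rho/2$. Comparing volumes of balls
of radii $\rho/4$ and $5\rho/4$ shows that it has at most $5^k$ points. By
maximality,
\[
J(\theta,\rho)\le\max_{\nu\in\mathcal{N}}
\Big\{\frac{G_\nu-G_\theta}{\rho}+\frac12J(\nu,\rho/2)\Big\}.
\]
Hoeffding's lemma and independence give
$\E e^{2s(G_\nu-G_\theta)/\rho}\le e^{2s^2/n}$. Exponentiate the last display,
bound the maximum by a sum, and apply the Cauchy--Schwarz inequality to each
term. This gives $\Lambda\le5^ke^{s^2/n}\Lambda^{1/2}$, that is,
$\Lambda\le25^ke^{2s^2/n}$. Since $\sup_\theta G_\theta=J(0,1)$, Markov's
inequality with $s=ny/4$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:normal}
For $h,f\in\cL$, write
\[
W(o)=h(x,a)-r-\gamma\bar f(x'),\qquad N=\|h\|+\|f\|+\Rm.
\]
There is an event $\cE$, determined by the oracle tuples, with
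$\PP(\cE)\ge1-e^{-u}$, on which almost surely
\begin{equation}\label{eq:key}
(P-\hat P_n)(gW)\le\varepsilon N
\qquad\text{for all }g,h,f\in\cL\text{ with }\|g\|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Give $\theta=(g,h,f,v)\in\cL^3\times\mathbb{R}$ the norm
$\|g\|+\|h\|+\|f\|+|v|\Rm$, and set
\[
\ell_\theta(o)=g(x,a)\,\big(h(x,a)-vr-\gamma\bar f(x')\big).
\]
On the unit ball both factors are bounded by $1$, so $\ell_\theta$ is
$1$-Lipschitz in $\theta$. Let $\cE$ be the event that
$\sup_\theta G_\theta\le11\sqrt{(d+u)/n}$. By Lemma~\ref{lem:sup},
$\PP(\cE^c)\le25^{3d+1}e^{-15(d+u)}\le e^{-u}$.

Now take $g,h,f$ as in \eqref{eq:key}. The point
$\theta=\frac12(g,h/N,f/N,1/N)$ lies in the unit ball and has
$\ell_\theta=gW/(4N)$. Hence, on $\cE$,
\[
(P-P_n)(gW)\le44N\sqrt{(d+u)/n}.
\]
Put $\sigma=L\delta_T\sqrt{d/\lambda_0}$. By Lemma~\ref{lem:pre} and
\eqref{eq:norms}, replacing $o_j$ by $\hat o_j$ changes $g$ by at most $\sigma$
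and $W$ by at most $\sigma N+\delta_T$. Since $|W(o_j)|\le N$ and $\|g\|\le1$,
\[
(P_n-\hat P_n)(gW)\le2\sigma N+\delta_T\le(2\sigma+\delta_T/\Rm)N.
\]
Adding the last two displays gives \eqref{eq:key}.
\end{proof}

\subsection{Main Proofs of Theorems \ref{thm:gap} and \ref{thm:fair}}

\begin{lemma}\label{lem:action}
If \eqref{eq:key} holds, then
$\Delta(x,\hat\pi(y))\le2\zeta+2\cB L\|x-y\|$ for all $x,y\in\cX$.
\end{lemma}

\begin{proof}
If $\beta>1$, the claim follows from $\Delta\le2V$. So assume $\beta\le1$, which
implies $\varepsilon\le\lambda_0/5$.

Consider an FQI step from $f\in\cF$ with $\|f-Q^*\|\le V$. Let $h$ be the
least-squares fit and $f^+$ its projection. By completeness, we can write
$h-\cT f=\rho g$ with $\rho\ge0$, $g\in\cL$ and $|g|_2=1$. Then $\|g\|\le1$,
$\|f\|\le2V$ and $\|h\|\le\rho+\Rm+2\gamma V$, so $N\le\rho+4V$.

The normal equations say that $\hat P_n(gW)=0$. Under $P$, the conditional mean
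of $W$ given $(x,a)$ is $h-\cT f=\rho g$. Therefore
\[
\lambda_0\rho\le\rho\,Pg^2=P(gW)=(P-\hat P_n)(gW)\le\varepsilon(\rho+4V),
\]
and so $\rho\le5\varepsilon V/\lambda_0=(1-\gamma)\beta V$.

Euclidean projection onto a closed convex set does not increase the distance to
any point of that set. As $\cT f\in\cF$, we get
$\|f^+-\cT f\|\le|f^+-\cT f|_2\le\rho$. By contraction,
\[
\|f^+-Q^*\|\le\gamma\|f-Q^*\|+(1-\gamma)\beta V\le V.
\]
The step can thus be repeated from $\hat f_0=0$, giving
$\|\hat f_B-Q^*\|\le\gamma^BV+\beta V=\zeta$.

Since $\hat f_B\in\cF$, it follows from \eqref{eq:norms} that
$|\hat f_B(y,a)-Q^*(x,a)|\le\zeta+\cB L\|x-y\|$ for every $a$. A maximizer of
$\hat f_B(y,\cdot)$ loses at most twice this amount in $Q^*(x,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix training data in $\cE$ and run $\tilde\pi^z$. Since $Q^*=\cT Q^*$,
\[
\E\Delta(X_t,A_t)=\E\big[\bar Q^*(X_t)-\tilde R_t-\gamma\bar Q^*(X_{t+1})\big].
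\]
Multiplying by $\gamma^t$ and summing gives
$SG(\tilde\pi^z)=\sum_t\gamma^t\,\E\Delta(X_t,A_t)$. By Lemmas~\ref{lem:pre}
and~\ref{lem:action},
$\Delta(X_t,A_t)\le2\zeta+2\cB L\min\{M_t,M_{\cX}\}$. This proves (a).

For (b), take $u=\kappa\log n\ge1$. The events $\cE$ and $\cG$ are independent,
so $\PP(\cE\cap\cG)\ge(1-n^{-\kappa})\PP(\cG)$. On $\cG$,
\[
\sqrt{d+u}\le\sqrt2\,du,\qquad
1\le\sqrt{d/\lambda_0}\le\frac{d}{\lambda_0-4dL\delta_T}.
\]
Substituting into \eqref{eq:def} and using $220\sqrt2<312$ shows that
$\zeta\le\xi_n$. Splitting the sum in (a) at $t=\omega$ gives \eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Take $u=\kappa\log n$ again. On $\cE\cap\cG$, Lemmas~\ref{lem:pre}
and~\ref{lem:action} show that the actions chosen under $z'$ and $z''$ both have
loss at most $y=2\xi_n+2\cB L\delta_t$ at $X_t$. If they differ, one of them is
not optimal, and so $m(X_t)\le y$. As $y$ is a function of $\Xi$, they differ
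with probability at most $C_m\E y^\alpha+\PP(\cG^c)+n^{-\kappa}$. It remains to
note that $y^\alpha\le4^\alpha(\xi_n^\alpha+(\cB L\delta_t)^\alpha)$ and that
distinct point masses are at Euclidean distance $\sqrt2$.
\end{proof}

\section{Additional Discussion of Remark \ref{rem:conv}}\label{app:examples}

The proofs do not use the following examples. In all three, $Z$ is uniform on
two values and affects nothing. We take $\cS=[-1,1]$, $\gamma=1/4$,
$\Rm=T=\kappa=1$ and $H=2$. The initial state and the noises $U,U'$ are
independent and uniform on $[-1,1]$. The data are first transitions under
uniformly random actions, and $s$ denotes the first coordinate of $x$. Quantile
estimates are exact unless stated otherwise.

\paragraph{The start of FQI.}
Let $\cA=\{\pm1\}$, $S'=(a+U)/2$, $R=(a+U')/2$, $\phi=(1,s,a)/\sqrt3$ and
$\cB=8\sqrt3$. Completeness holds because
\[
\cT(w_0+w_1s+w_2a)=a/2+\gamma(w_0+|w_2|+w_1a/2).
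\]
Take $\hat f_0=-8s$ and $B=1$. Then $\hat f_1\to-a/2$ in probability, so
$SG=4/3$ with probability tending to one. The right side of \eqref{eq:source}
tends to $8/9$ as $n,\omega\to\infty$. Thus \eqref{eq:source} cannot hold for an
arbitrary start.

\paragraph{The constant $C_1$.}
Let $\cA=\{\pm1\}$, $S'=U$, $R=(a+U')/4$ and $\cB=1$, and let $\phi$ be the
indicator vector of the action. The assumptions hold for every $L>0$. Take
$\hat q^R=q^R-a$, so that $M_t=0$ and $\delta_T\le8$. Every estimated
counterfactual reward equals $-a/2$, and the preprocessed reward has mean $-a/8$
given $a$. Hence $SG=2/3$ with probability tending to one. For small $L$, the
right side of \eqref{eq:source} is $O(C_1L)+o(1)$ as $n,B,\omega\to\infty$. So
$C_1$ must be at least of order $1/L$.

\paragraph{Ties.}
Let $\cA=\{-1,0,1\}$, $S'=U$, $R=(a^2+U')/2$, $\phi=(1,a^2,as)/\sqrt3$,
$\cB=8\sqrt3$ and $L=1$. For $f\in\cF$, the function $\cT f$ is $a^2/2$ plus a
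constant in $[-2,2]$, so completeness holds. The actions $\pm1$ tie and lead the
action $0$ by $1/2$ at every state. The margin conditions of \cite{zhang}, read
literally, therefore hold with $\alpha=2$.

Put $\eta=n^{-1/4}$. For the first attribute value, replace the state quantiles
$y=2\tau-1$ by the estimates $y+\eta(1-|y|)$. Take $B=n$, and break any tie in
$\hat f_B$ toward $\operatorname{sign}(s)$. The proof of Lemma~\ref{lem:action}
shows that $\hat f_B\to Q^*$ in probability. So, with probability tending to
one, $\hat\pi$ is either $\operatorname{sign}(s)$ or $-\operatorname{sign}(s)$.
The two attribute values then receive different actions at $t=0$ whenever
$-\eta/(1+\eta)<S_0<0$. The unfairness is thus at least of order $n^{-1/4}$.

On the other hand, $\delta_T=12\eta+\sum_z|\hat p_z-1/2|$. Choose $\lambda_0$
rational and let $n$ run through fourth powers. Then $n\delta_T$ is an integer,
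so $\xi_n=O(n)$ always. By Hoeffding's inequality, $\delta_T$ and $\xi_n$ are
$O(\eta)$ outside an event of probability at most $2e^{-\sqrt n/2}$. The right
side of Theorem~\ref{thm:fair} is therefore $O(n^{-1/2})$, and the bound fails
if such ties are allowed.

\end{document}
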